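\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{A Short Proof of Sharpness for the Semidefinite Sieve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract} Brady showed that when the primes are independent, the first level of his semidefinite sieve proves the optimal bound, and does so with a high-dimensional set of certificates. We give a short proof: expand one tensor product, and share each term about equally among the primes which occur in it.

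The proof produces a family of the same dimension as Brady's. In a separate argument, we find the exact dimension of the set of all optimal certificates.
\end{abstract}

\maketitle

\section{Introduction}

Let $\cP$ be a collection of $n \ge 1$ partitions of a finite set $Z$, and call $X \subseteq Z$ \emph{sifted} if every $p \in \cP$ has a part which is disjoint from $X$. We will be concerned with \emph{independent} partitions, meaning that any choice of one part from each partition determines exactly one point of $Z$. We then write $Z = \prod_{p \in \cP} p$. The model is $\ZZ/N$ for squarefree $N$, divided into residue classes modulo each prime factor of $N$.

If $p$ has $|p|$ parts, then the largest sifted sets have $\phi(\cP) = \prod_p (|p|-1)$ elements. Since the answer is known, this example is a test for a sieve method.

\begin{prob}\label{problem} Can the bound $|X| \le \phi(\cP)$ be obtained by adding up quadratic inequalities, each of which uses the sifting hypothesis for only one partition?
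\end{prob}

Brady \cite{brady} introduced a semidefinite framework for such arguments. In \cite[Theorem 5]{brady} he showed that the answer is yes, and that there is a high-dimensional set of ways to choose the inequalities. This is the result which exhibits the advantage of his framework over linear sieves.

His proof restricts attention to matrices whose $i,j$ entry depends only on the set of coordinates where $i$ and $j$ agree. A computation with characters \cite[Theorem 3]{brady} converts the semidefinite conditions into linear inequalities. He then works out which of these must be tight, changes variables, and solves the resulting equations by a downward induction over the subsets of $\cP$. The dimension is not stated, but it can be read off from the induction: for each subset of size $r \ge 1$ one chooses $r$ positive numbers subject to one linear equation, so the number of parameters is
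\begin{equation}\label{count}
\sum_{r=1}^n \binom{n}{r}(r-1) = (n-2)2^{n-1} + 1.
\end{equation}
We know of no other proof in the literature.

In Section \ref{s-one} we recall the definitions, together with the one application of Cauchy--Schwarz that we need. In Section \ref{s-proof} we prove Brady's theorem, with the dimension \eqref{count}. The point is that one solution can be written down directly, and is visibly built from positive \emph{definite} matrices, so the others can be found by perturbing it. No characters, changes of variables or recursions are needed.

Section \ref{s-all} is a supplement, on which the proof does not depend. There we confirm that \eqref{count} is the largest dimension available with the matrices Brady considers, and we compute the dimension when arbitrary matrices are allowed.

\subsection{Notation}

We follow the multiplicative conventions of \cite{brady}. The letters $p,q$ stand for partitions and $d,k$ for subsets of $\cP$, with $pk = \{p\} \cup k$ when $p \not\in k$. We write $\omega(d)$ for the number of partitions in $d$, and put $\mu(d) = (-1)^{\omega(d)}$ and $\phi(p) = |p|-1$.

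The identity and all-ones matrices are $I,J$ when indexed by $Z$, and $I_p,J_p$ when indexed by the parts of $p$. Thus $I = \bigotimes_p I_p$ and $J = \bigotimes_p J_p$. Each factor of a tensor product acts on its own coordinates, regardless of the order in which the factors are written, and an empty tensor product is $1$. For a real symmetric matrix $M$, we write $M \succeq 0$ if $M$ is positive semidefinite and $M \succ 0$ if it is positive definite. Both properties are preserved by tensor products, since eigenvalues multiply.

\section{One partition at a time}\label{s-one}

\begin{defn} As in \cite{brady}, let $\cB_p$ be the cone of symmetric matrices $B \in \RR^{Z\times Z}$ whose principal submatrix on $Z \setminus c$ is positive semidefinite for every part $c \in p$. We call $(B^p)_{p \in \cP}$ a \emph{sharp system} if $B^p \in \cB_p$ for all $p$ and
\begin{equation}\label{sharp}
\sum_{p \in \cP} B^p + J = \phi(\cP) I.
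\end{equation}
\end{defn}

A sharp system solves Problem \ref{problem}. Indeed, the indicator vector $x$ of a sifted set $X$ has $x^TB^px \ge 0$ for each $p$, so \eqref{sharp} gives $|X|^2 \le \phi(\cP)|X|$. The sharp systems form a convex set, and by its dimension we mean that of its affine hull.

If some $p$ has only one part, then $\cB_p$ contains every symmetric matrix, and we may choose the other $B^q \in \cB_q$ freely and solve \eqref{sharp} for $B^p$. We set this trivial case aside, and assume from now on that $Z = \prod_p p$ with every $|p| \ge 2$.

Our building block is the matrix
\[
C_p = \phi(p)I_p - J_p.
\]
It expresses the Cauchy--Schwarz step in Montgomery's treatment of the Large Sieve \cite{montgomery}, and it is used in the same way in \cite[Sections 4--7]{brady}.

\begin{lem}\label{block} If $M \succeq 0$ is indexed by $\prod_{q \ne p} q$, then $C_p \otimes M \in \cB_p$.
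\end{lem}
\begin{proof} Deleting a part of $p$ leaves $C' \otimes M$, where $C'$ is the matrix of the form $m\sum_{i=1}^m y_i^2 - (\sum_{i=1}^m y_i)^2$ with $m = \phi(p)$. By Cauchy--Schwarz $C' \succeq 0$, so $C' \otimes M \succeq 0$.
\end{proof}

\section{Sharing out the terms}\label{s-proof}

For $d \subseteq \cP$, put
\[
E_d = \bigotimes_{q \in d} C_q \otimes \bigotimes_{q \not\in d} J_q.
\]
Multiplying out the identities $\phi(q)I_q = J_q + C_q$, we get
\begin{equation}\label{expand}
\phi(\cP) I = \bigotimes_{q \in \cP} (J_q + C_q) = J + \sum_{d \ne \emptyset} E_d.
\end{equation}
So \eqref{sharp} will hold however we divide the terms $E_d$ among the matrices $B^p$. Some care is needed, because $C_q$ has a negative eigenvalue, and a single term $E_d$ need not belong to any $\cB_p$. We will divide $E_d$ about equally among the partitions in $d$.

The idea of equal division is borrowed from cooperative game theory. It is Harsanyi's description \cite{harsanyi} of the Shapley value \cite{shapley}, and the integral in the next proof is a matrix version of Owen's formula \cite{owen} for that value. We do not assume any of these results.

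\begin{thm}[Brady \cite{brady}]\label{main} If $Z = \prod_{p \in \cP} p$, then the set of systems $B^p \in \cB_p$ with $\sum_p B^p + J = \phi(\cP)I$ is nonempty and has dimension at least $(n-2)2^{n-1}+1$. More precisely, there is an $\epsilon > 0$ such that
\begin{equation}\label{shares}
B^p = \sum_{d \ni p} a^p_d E_d, \qquad \text{where } \sum_{p \in d} a^p_d = 1 \text{ for all } d \ne \emptyset,
\end{equation}
is a sharp system whenever every $a^p_d$ is within $\epsilon$ of $1/\omega(d)$.
\end{thm}
\begin{proof} Every system of the form \eqref{shares} satisfies \eqref{sharp}, by \eqref{expand}. Taking out the common factor $C_p$, we have $B^p = C_p \otimes M^p$, where $M^p$ is the symmetric matrix
\[
M^p = \sum_{k \subseteq \cP \setminus \{p\}} a^p_{pk} \bigotimes_{q \in k} C_q \otimes \bigotimes_{q \not\in pk} J_q.
\]
When the shares are equal, $a^p_{pk} = \frac{1}{\omega(k)+1} = \int_0^1 t^{\omega(k)}\,dt$, so
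\[
M^p = \int_0^1 \bigotimes_{q \ne p} (J_q + tC_q)\,dt = \int_0^1 \bigotimes_{q \ne p} \big((1-t)J_q + t\phi(q)I_q\big)\,dt \succ 0,
\]
since each factor is positive definite for $0 < t \le 1$. Positive definiteness is an open condition, so all the $M^p$ remain positive definite when the shares are close enough to equal. Lemma \ref{block} then gives $B^p \in \cB_p$.

Finally, $C_q$ and $J_q$ are linearly independent for each $q$, so the $E_d$ are linearly independent, and different shares give different systems. Each nonempty $d$ supplies $\omega(d)-1$ free parameters, for a total of \eqref{count}.
\end{proof}

\begin{rem} If one sharp system is all that is wanted, then even the integral can be dropped. Order $\cP$ and give all of $E_d$ to the last partition in $d$. The result is
\[
B^p = \bigotimes_{q < p} \phi(q)I_q \otimes C_p \otimes \bigotimes_{q > p} J_q,
\]
which lies in $\cB_p$ by Lemma \ref{block}, and \eqref{sharp} becomes a telescoping sum. This way of comparing tensor products is standard, and its two-factor case appears for a different purpose in \cite[Proposition 7]{brady}. Tensoring semidefinite certificates goes back at least to Lov\'asz \cite{lovasz}; see \cite{lee-mittal} for a general account.
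\end{rem}

\begin{rem} Suppose that $\kappa_p < |p|$ parts of $p$ are to be avoided, and that $\cB_p$ is defined by deleting $\kappa_p$ parts. Then Lemma \ref{block} and Theorem \ref{main} hold with the same proofs, once $\phi(p)$ is replaced by $|p| - \kappa_p$ and $\phi(\cP)$ by $\prod_p (|p|-\kappa_p)$.
\end{rem}

\section{The set of all sharp systems}\label{s-all}

How much did we give up by insisting that $B^p$ contain the factor $C_p$? When $|p| \ge 3$, the answer is nothing. Brady finds this factor to be forced for his special matrices in the course of proving \cite[Theorem 5]{brady}. We will show that it is forced for arbitrary matrices, by the usual complementary slackness argument: a sharp system can lose nothing on a largest sifted set.

\begin{defn} Let $U_p \subseteq \RR^{p\times p}$ be the line spanned by $C_p$ if $|p| \ge 3$, and the two-dimensional space of matrices with zero diagonal if $|p| = 2$. For $d \subseteq \cP$, let $V_d$ be the space of symmetric matrices in
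\[
\bigotimes_{p \in d} U_p \otimes \bigotimes_{q \not\in d} \RR^{q \times q}.
\]
\end{defn}

In both cases $U_p$ is closed under transposition, contains $C_p$, and does not contain $J_p$. By a $p$-\emph{block} of a matrix in $\RR^{Z \times Z}$, we mean a matrix in $\RR^{p \times p}$ obtained by fixing all the other coordinates of the row index and all the other coordinates of the column index. A symmetric matrix lies in $V_p = V_{\{p\}}$ exactly when all of its $p$-blocks lie in $U_p$.

\begin{prop}\label{forced} Every sharp system has $B^p \in V_p$ for all $p$. If $|p| \ge 3$, then $B^p = C_p \otimes M^p$ with $M^p \succeq 0$.
\end{prop}
\begin{proof} For $c \in q$, let $u_c \in \RR^q$ be the indicator vector of $q \setminus \{c\}$. These vectors span $\RR^q$, since they are the columns of the invertible matrix $J_q - I_q$. For any choice of parts $c_q \in q$, the vector $x = \bigotimes_q u_{c_q}$ is the indicator of a sifted set of size $\phi(\cP)$, so
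\[
\sum_p x^TB^px = \phi(\cP)x^Tx - x^TJx = 0.
\]
The summands are nonnegative, so they all vanish. Since $x$ is supported on $Z \setminus c_p$, where $B^p$ is positive semidefinite, it follows that $B^px$ is zero on $Z \setminus c_p$.

Now fix $p$ and $c = c_p$, and let the other $c_q$ vary. By linearity, $B^p(u_c \otimes y)$ is zero on $Z \setminus c$ for every vector $y$ indexed by $\prod_{q \ne p} q$. Taking $y$ to be a coordinate vector, we see that every $p$-block $G$ of $B^p$ has $(Gu_c)_b = 0$ for $b \ne c$. In other words,
\begin{equation}\label{rows}
G_{bc} = \sum_{c' \in p} G_{bc'} \quad \text{for all distinct } b,c \in p.
\end{equation}
If $|p| = 2$, this says that $G$ has zero diagonal, as required.

Suppose that $|p| \ge 3$. By \eqref{rows}, the off-diagonal entries of $G$ are constant along each row. They are also constant along each column, since $G^T$ is a $p$-block of $B^p$ too. Any two rows have off-diagonal entries in a common column, so all the off-diagonal entries have the same value $-m$. Then \eqref{rows} makes each diagonal entry $(|p|-2)m$, so $G = mC_p$. Thus $B^p = C_p \otimes M^p$ for some $M^p$. The principal submatrix of $B^p$ on a single part of $p$ is $(|p|-2)M^p$, and $B^p \in \cB_p$, so $M^p \succeq 0$.
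\end{proof}

Call a system \emph{invariant} if each entry $B^p_{ij}$ depends only on $p$ and on the set of coordinates where $i$ and $j$ agree. All of the systems constructed in \cite[Theorem 5]{brady} are invariant, so the next result shows that Theorem \ref{main} loses nothing in dimension.

\begin{cor} Every invariant sharp system has the form \eqref{shares}. The set of invariant sharp systems has dimension exactly $(n-2)2^{n-1}+1$.
\end{cor}
\begin{proof} Invariance means that each $B^p$ is a linear combination of tensor products of the matrices $I_q$ and $J_q - I_q$, or equivalently, of the matrices $E_d$. Write $B^p = C_p \otimes M + J_p \otimes M'$, separating the terms with $p \in d$ from the others. Since $C_p \in U_p$ and $J_p \not\in U_p$, Proposition \ref{forced} gives $M' = 0$. Comparing the coefficients of $E_d$ in \eqref{sharp} and \eqref{expand}, we get \eqref{shares}. This bounds the dimension from above, and the systems of Theorem \ref{main} are invariant and attain the bound.
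\end{proof}

Without invariance there is more room. For $\ZZ/105$, sifted by $3$, $5$ and $7$, the invariant sharp systems have dimension $5$, while the formula below gives $28 + 15 + 6 - 1 = 48$.

\begin{thm} The set of all sharp systems has dimension
\[
\sum_{\substack{d \subseteq \cP\\ \omega(d) \ge 2}} \mu(d) \dim V_d.
\]
If $N_d = \prod_{q \not\in d} |q|$, and $s(d)$ is the number of $p \in d$ with $|p| = 2$, then
\[
\dim V_d = \begin{cases} N_d(N_d+1)/2 & s(d) = 0,\\ 2^{s(d)-1}N_d^2 & s(d) \ge 1.\end{cases}
\]
\end{thm}
\begin{proof} In the system with equal shares, each $B^p$ is an interior point of $\cB_p \cap V_p$ relative to $V_p$. For $|p| \ge 3$ this follows from $M^p \succ 0$ and Lemma \ref{block}. For $|p| = 2$ we have $V_p \subseteq \cB_p$, since a matrix in $V_p$ restricts to zero on each part of $p$. Together with Proposition \ref{forced}, this shows that the affine hull of the sharp systems is a translate of
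\[
K = \Big\{(H^p) \in \bigoplus_p V_p \ :\ \sum_p H^p = 0\Big\}.
\]

For each $q$, choose a basis of $\RR^{q \times q}$ which contains a basis of $U_q$, and in which every matrix is symmetric or antisymmetric. The tensor products of these matrices form a basis of $\RR^{Z \times Z}$, and again each is symmetric or antisymmetric. For such a product $T$, let $k(T)$ be the set of $q$ for which the factor at $q$ lies in $U_q$. The symmetric $T$ with $d \subseteq k(T)$ form a basis of $V_d$.

In these bases, $K$ is defined by one equation for each symmetric $T$ with $k(T) \ne \emptyset$: the coefficients of $T$ in the matrices $H^p$, $p \in k(T)$, must sum to zero. Such a $T$ therefore contributes
\[
\omega(k(T)) - 1 = \sum_{\substack{d \subseteq k(T)\\ \omega(d) \ge 2}} \mu(d)
\]
to $\dim K$. Summing over $T$ proves the first formula.

If $s(d) = 0$, then $V_d$ consists of the matrices $\bigotimes_{p \in d} C_p \otimes S$, with $S$ a symmetric $N_d \times N_d$ matrix. Otherwise, fix $p \in d$ with $|p| = 2$. Our basis of $U_p$ has one symmetric and one antisymmetric element. Exchanging the two shows that exactly half of the $2^{s(d)}N_d^2$ products $T$ with $d \subseteq k(T)$ are symmetric.
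\end{proof}

\end{document}
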